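# Ridge shears: A short proof of the universal approximation theorems for SympNets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the $C^r$ universal approximation theorems for the LA-SympNets and G-SympNets of Jin, Zhang, Zhu, Tang and Karniadakis. Conjugating one activation module by a linear module produces a shear in any prescribed direction. A single differential inequality then shows that a smooth path of symplectic diffeomorphisms starting at the identity stays in the closure of the networks. The proof uses no Hénon-like maps, Poisson brackets or factorization of symplectic matrices, and it allows every non-polynomial $C^r$ activation. The published statements need a correction, because a symplectic map need not be injective. We prove them in the strongest form that is true: on every open set, we approximate every symplectic map that can be approximated by symplectic diffeomorphisms of the whole space.

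## 1. Introduction

Networks with one hidden layer approximate smooth functions together with their derivatives (Hornik et al., 1990). When a geometric constraint is built into the architecture, this guarantee has to be proved again, since the constrained layers can be composed but no longer added. Networks for Hamiltonian dynamics are a basic example.

We start with the terminology. Write $x=(p,q)\in\mathbb R^d\times\mathbb R^d$ and

$$J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.$$

**Definition 1.** A matrix $M$ is *symplectic* when $M^TJM=J$. A $C^1$ map from an open subset of $\mathbb R^{2d}$ to $\mathbb R^{2d}$ is *symplectic* when all its Jacobian matrices are.

The flow of a Hamiltonian system $\dot x=J^{-1}\nabla H(x)$ consists of symplectic maps (Hairer et al., 2006). To learn such flows, Jin et al. (2020a) introduced two families of symplectic networks and stated that both are universal. Their proof imports three results: the approximation theorem for Hénon-like maps of Turaev (2003), the theorem of Hornik et al. (1990), and the factorization of a symplectic matrix into nine unit triangular ones (Jin et al., 2020b). The first of these carries the main difficulty. Berger and Turaev (2022) later gave a short proof that shears generate a dense group of Hamiltonian maps, using the Poisson algebra.

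Several works avoid brackets by using a larger supply of elementary flows. Shears in arbitrary directions appear in the holomorphic setting in Forstnerič (1996). Tapley (2024) built networks from such shears and proved by splitting that they approximate autonomous Hamiltonian flows in the uniform norm. For the $C^r$ theorem he refers back to Jin et al. (2020a). Lowell et al. (2026) proved a $C^r$ theorem for smooth contactomorphisms, using conjugates of one flow, the contact disk theorem and a partition of the time interval. These last two works are the closest to ours in strategy.

In this work, we prove the theorems for the original two architectures without any of the three imported results. The proof has the following features.

- A shear with profile $\sigma$, in any direction, is exactly an LA-SympNet. We therefore treat LA-SympNets first, and the theorem for G-SympNets follows in a few lines.
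- We estimate the distance from a moving target to the set of networks. Only one short step is examined, so no estimates for long compositions are needed.
- Both the target and the activation need only be $C^r$.
- We identify the approximable maps exactly, on every open set.

The tools are classical. The distance argument is the one behind the invariance theorems of Nagumo (1942) and Brezis (1970). The treatment of the activation follows Leshno et al. (1993) and Pinkus (1999). Smoothing through generating functions goes back to Zehnder (1977), and we use Poincaré's generating function, which underlies the implicit midpoint rule. The rescaling of an embedding is the Alexander trick, as used by Ekeland and Hofer (1989). Our contribution is the shorter route through these tools, together with the corrected statement.

Section 2 formulates the problem and explains the correction. Section 3 recalls the networks, and Section 4 states the results. Section 5 compares the proof with the earlier ones, and Section 6 concludes. The approximation theorems are proved in Appendix A.

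## 2. Problem setup

Fix an integer $r\ge1$. For an open set $U\subset\mathbb R^{2d}$, let $\mathcal{SP}^r(U)$ be the set of symplectic $C^r$ maps $U\to\mathbb R^{2d}$. For compact $W$, put

$$\|f\|_{C^r(W)}=\sum_{|\alpha|\le r}\max_i\sup_W|D^\alpha f_i|.$$

Convergence in $C^r$ always means convergence in this norm on every compact subset of the domain. Closures are taken in the same sense.

An activation $\sigma\in C^r(\mathbb R)$ is *$r$-finite* when $0<\int|\sigma^{(r)}|<\infty$. Such a function is not a polynomial, and this is the only consequence of the integral condition that we use.

Theorems 4 and 5 of Jin et al. (2020a) assert that, for $r$-finite $\sigma$ and every open $U$, both families of networks are dense in $\mathcal{SP}^r(U)$. **Taken literally, this is false.** The networks are symplectic diffeomorphisms of $\mathbb R^{2d}$. Theorem 4 below shows that their limits are injective and have the following property.

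**Definition 2.** A map $F\in\mathcal{SP}^r(U)$ is *extendable* if on each compact $W\subset U$ it coincides with a symplectic $C^r$ diffeomorphism of $\mathbb R^{2d}$, which may depend on $W$.

**Example 1.** The map

$$F(p,q)=\sqrt2\,e^{p/2}\big(\cos(qe^{-p}),\ \sin(qe^{-p})\big)$$

has Jacobian determinant $1$ on $\mathbb R^2$, so it is symplectic. However, $F(0,0)=F(0,2\pi)$. For $d>1$, take its product with the identity. If $c\in U$ and $\mu$ is large, then $x\mapsto\mu^{-1}F(\mu(x-c))$ is symplectic and not injective on $U$. Thus the literal statement fails for every nonempty $U$.

**Example 2.** On $\mathbb R^2\setminus\{0\}$, the map $F(x)=\sqrt{1+|x|^2}\,x/|x|$ is symplectic and injective. It sends the unit circle to a circle enclosing twice the area, so it is not extendable.

The discrepancy comes from Lemma 4 of Jin et al. (2020a), which quotes Turaev's theorem for all of $\mathcal{SP}^r(U)$. That theorem concerns symplectic diffeomorphisms defined on a ball; see its restatement in Shafikov and Sukhov (2013, Theorem 3.5).

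We shall approximate all injective symplectic maps on star-shaped domains, which include balls and $\mathbb R^{2d}$, and all extendable maps on arbitrary domains. By Theorem 4, this covers every case in which the published conclusion holds.

## 3. Architecture

We recall the definitions of Jin et al. (2020a), with an activation $\sigma\in C^r(\mathbb R)$. Every module is composed of *triangular shears*

$$(p,q)\mapsto(p+\nabla V(q),\,q),\qquad (p,q)\mapsto(p,\,q+\nabla V(p)),\qquad V\in C^{r+1}(\mathbb R^d).\tag{1}$$

These are symplectic $C^r$ diffeomorphisms, and replacing $V$ by $-V$ inverts them.

### 3.1. Linear modules

A *linear module* is a map $x\mapsto Mx+c$, where $c\in\mathbb R^{2d}$ and $M$ is a finite product of matrices

$$\begin{pmatrix}I&S\\0&I\end{pmatrix},\qquad\begin{pmatrix}I&0\\S&I\end{pmatrix},\qquad S^T=S.\tag{2}$$

It is a composition of shears (1) with $V$ quadratic or linear. The linear modules form a group.

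### 3.2. Activation modules

An *activation module* is a shear (1) with

$$\nabla V(y)=(a_1\sigma(y_1),\dots,a_d\sigma(y_d)),\qquad a_i\in\mathbb R.$$

### 3.3. Gradient modules

A *gradient module* is a shear (1) with

$$\nabla V(y)=\sum_{j=1}^n a_j\,\sigma(k_j\cdot y+b_j)\,k_j,\qquad a_j,b_j\in\mathbb R,\quad k_j\in\mathbb R^d,$$

where the width $n$ is arbitrary.

### 3.4. SympNets

**Definition 3.** An *LA-SympNet* is an alternating composition of linear and activation modules that begins and ends with a linear module. A *G-SympNet* is a composition of gradient modules. We write $\Psi_{LA}$ and $\Psi_G$ for the two families.

Both families contain the identity and are closed under composition.

## 4. Theory of SympNets

### 4.1. Algebraic properties

The only algebraic fact we need is the following.

**Theorem 1 (Ridge shears).** *For all $a,b\in\mathbb R$ and $w\in\mathbb R^{2d}$, the map*

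$$x\mapsto x+a\,\sigma(w\cdot x+b)\,Jw$$

*is an LA-SympNet.*

*Proof.* We may assume $w=(u,v)\ne0$. Let $e$ be the first basis vector of $\mathbb R^d$, and put $w_0=(0,e)$.

For $y\ne0$ and any $z$ in $\mathbb R^d$, the symmetric matrix

$$S=\frac{zy^T+yz^T}{|y|^2}-\frac{(y\cdot z)\,yy^T}{|y|^4}$$

sends $y$ to $z$. So a matrix (2) can change either half of a vector at will, provided the other half is nonzero. If $u\ne0$, we move $(0,e)\to(u,e)\to(u,v)$. If $u=0$, we move $(0,e)\to(e,e)\to(e,v)\to(0,v)$. The family (2) is closed under transposition, so some product $M$ of its members satisfies $M^Tw_0=w$.

Now $\mathcal L(x)=Mx+bw_0$ is a linear module, and

$$\mathcal N(x)=x+a\,\sigma(w_0\cdot x)Jw_0=(p+a\sigma(q_1)e,\ q)$$

is an activation module. Since $M$ is symplectic, $M^{-1}J=JM^T$. Therefore

$$\mathcal L^{-1}\circ\mathcal N\circ\mathcal L(x)=x+a\,\sigma(w\cdot x+b)\,M^{-1}Jw_0=x+a\,\sigma(w\cdot x+b)\,Jw.\qquad\square$$

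### 4.2. Approximation properties

In the next three theorems, $U\subset\mathbb R^{2d}$ is open and $F\in\mathcal{SP}^r(U)$. Their proofs are in Appendix A.

**Theorem 2 (Universality of LA-SympNets).** *Suppose that $\sigma\in C^r(\mathbb R)$ is not a polynomial, as is the case when $\sigma$ is $r$-finite. Assume that either*

1. *$U$ is star-shaped and $F$ is injective, or*
2. *$F$ is extendable.*

*Then for every compact $W\subset U$ and every $\epsilon>0$ there is $\psi\in\Psi_{LA}$ with $\|F-\psi\|_{C^r(W)}<\epsilon$.*

**Theorem 3 (Universality of G-SympNets).** *Theorem 2 also holds with $\Psi_G$ in place of $\Psi_{LA}$.*

**Theorem 4 (Sharpness).** *If $F$ is a $C^1$ limit on $U$ of symplectic $C^r$ diffeomorphisms of $\mathbb R^{2d}$, then $F$ is injective and extendable.*

Thus the closure of either family in $\mathcal{SP}^r(U)$ is exactly the set of extendable maps. For star-shaped $U$, it is exactly the set of injective maps in $\mathcal{SP}^r(U)$. The correction does not affect the application for which the networks were designed.

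**Corollary 1.** *Let $\sigma$ be as in Theorem 2, and let $H$ be a $C^{r+1}$ Hamiltonian on an open subset of $\mathbb R^{2d}$. If its flow $\phi_t$ is defined on $U$ for $0\le t\le h$, then $\phi_h$ is a $C^r$ limit on $U$ of LA-SympNets, and also of G-SympNets.*

*Proof.* Given a compact $W\subset U$, multiply $H$ by a smooth compactly supported cutoff equal to $1$ near $\bigcup_{0\le t\le h}\phi_t(W)$. The new flow is global and agrees with $\phi_t$ on $W$ for $0\le t\le h$. Hence $\phi_h$ is extendable. $\square$

## 5. Comparison with earlier proofs

As a baseline we take the shortest earlier route known to us. It is the argument of Jin et al. (2020a), with Berger and Turaev (2022) supplying the approximation of smooth Hamiltonian maps by shears.

| Step | Baseline | This paper |
|---|---|---|
| Hamiltonians that mix $p$ and $q$ | Commutators of flows and a double Poisson bracket identity | One conjugation (Theorem 1) |
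| From vector fields to maps | Three product limits (sums, brackets, frozen time) and a discretization lemma | One differential inequality (Lemma 2) |
| The activation | Quoted from Hornik et al. (1990) | Proved (Lemma 1) |
| The second architecture | The nine-factor theorem and a perturbation of the weights | Lemma 1 again |
| Finite smoothness and the domain $U$ | Quoted as part of Turaev's theorem | Proved (Lemmas 3–5) |

For maps reached by a smooth Hamiltonian isotopy of $\mathbb R^{2d}$, our whole proof consists of Theorem 1 and Lemmas 1 and 2. The method of Berger and Turaev also gives analytic approximation and applies to tori, which we do not consider.

Beyond calculus, we use two textbook facts. Polynomials are dense in $C^k(\mathbb R^m)$, and the group of real symplectic matrices is path connected (McDuff and Salamon, 2017, Section 2.2).

## 6. Summary

LA-SympNets contain a shear in every direction, and the velocities of these shears span a dense space of Hamiltonian vector fields. As a result, the distance from a smooth symplectic isotopy to the networks cannot grow from zero. The midpoint rule reduces general targets to such isotopies, and it also shows that no further targets can be reached. G-SympNets inherit the result because they approximate every module of an LA-SympNet. Like the original proof, the argument gives no bound on the depth.

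## Appendix A. Proofs of the approximation theorems

Throughout, $\sigma\in C^r(\mathbb R)$ is not a polynomial.

By the chain rule, each derivative of $Y\circ u$ of order at most $r$ is a sum of terms $(D^\beta Y)\circ u$ multiplied by products of derivatives of $u$, with all orders at most $r$. This has two consequences.

First, composition is jointly continuous in $C^r$. Hence the closures $\overline\Psi_{LA}$ and $\overline\Psi_G$ in $C^r(\mathbb R^{2d};\mathbb R^{2d})$ are closed under composition.

Second, let $B$ be a closed ball, $R>0$ and $Q=[-R,R]^{2d}$. There is a constant $C$ such that, whenever $\|u\|_{C^r(B)},\|v\|_{C^r(B)}\le R$,

$$\begin{aligned}\|Y\circ u\|_{C^r(B)}&\le C\,\|Y\|_{C^r(Q)},\\ \|Y\circ u-Y\circ v\|_{C^r(B)}&\le C\,\|Y\|_{C^{r+1}(Q)}\,\|u-v\|_{C^r(B)}.\end{aligned}\tag{A.1}$$

The second bound follows from the first and the product rule, applied to

$$Y\circ u-Y\circ v=\int_0^1DY\big(v+s(u-v)\big)(u-v)\,ds.$$

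### A.1. Smooth isotopies

**Lemma 1.** *Let $E$ be the closed linear span, in $C^r(\mathbb R^m;\mathbb R^m)$, of the fields $x\mapsto\sigma(w\cdot x+b)\,w$ with $w\in\mathbb R^m$ and $b\in\mathbb R$. Then $\nabla V\in E$ for every $V\in C^{r+1}(\mathbb R^m)$.*

*Proof.* Let $\tau=\sigma*\rho$ with $\rho\in C_c^\infty(\mathbb R)$. The Riemann sums of the convolution converge in $C^r$, so $\tau(w\cdot x+b)w\in E$. Replacing $w$ by $sw$ and dividing by $s$ gives $\tau(s\,w\cdot x+b)w\in E$ for $s\neq0$, and by continuity for $s=0$. Difference quotients in $s$ converge in $C^r$, so we may differentiate $k$ times at $s=0$ to obtain

$$\tau^{(k)}(b)\,(w\cdot x)^k\,w\in E.$$

For each $k\ge0$, some choice of $\rho$ and $b$ gives $\tau^{(k)}(b)\ne0$. Otherwise $\sigma$ would be a locally uniform limit of polynomials of degree less than $k$, and hence a polynomial.

Thus $\nabla(w\cdot x)^{k+1}\in E$ for all $w$ and $k$. Taking the coefficient of $w^\alpha$ shows that $\nabla x^\alpha\in E$ for every monomial $x^\alpha$. The lemma follows because polynomials are dense in $C^{r+1}$. $\square$

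The next lemma is the main step.

**Lemma 2.** *Let $f_t$, $0\le t\le1$, be symplectic diffeomorphisms of $\mathbb R^{2d}$, of class $C^\infty$ in $(t,x)$, with $f_0=\mathrm{id}$. Then $f_1\in\overline\Psi_{LA}$.*

*Proof.* Put $X_t=\dot f_t\circ f_t^{-1}$. Differentiating $Df_t^TJDf_t=J$ in $t$ shows that $J^TDX_t$ is symmetric. Hence $X_t=J\nabla H_t$ for some smooth $H_t$.

Fix a closed ball $B$, write $\|\cdot\|$ for the norm of $C^r(B)$, and set

$$\delta(t)=\inf_{\psi\in\Psi_{LA}}\|\psi-f_t\|.$$

This function is continuous and $\delta(0)=0$. We must show that $\delta(1)=0$. Take $Q$ and $C$ as in (A.1) for $R=1+\max_t(\|f_t\|+\delta(t))$, and put $L=C\max_t\|X_t\|_{C^{r+1}(Q)}$.

Fix $t<1$ and $\eta>0$. By Lemma 1 with $m=2d$, there are fields $Y_j(x)=a_j\sigma(w_j\cdot x+b_j)Jw_j$ such that

$$\|Y_1+\dots+Y_N-X_t\|_{C^r(Q)}<\eta.$$

For $h>0$, define $g_0=\mathrm{id}$ and $g_j=(\mathrm{id}+hY_j)\circ g_{j-1}$. Then $g_N\in\Psi_{LA}$ by Theorem 1, and

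$$g_N=\mathrm{id}+hZ_h,\qquad Z_h=\sum_{j=1}^NY_j\circ g_{j-1}.$$

As $h\to0$, each $g_j$ tends to the identity in $C^r$. So $\|Z_h-X_t\|_{C^r(Q)}<\eta$ for all small $h$.

Let $\psi\in\Psi_{LA}$ satisfy $\|\psi-f_t\|\le\delta(t)+1$, so that $\|\psi\|\le R$. Since $f_{t+h}=f_t+hX_t\circ f_t+O(h^2)$ in $C^r(B)$,

$$g_N\circ\psi-f_{t+h}=(\psi-f_t)+h\,(X_t\circ\psi-X_t\circ f_t)+h\,(Z_h-X_t)\circ\psi+O(h^2),$$

where the last term does not depend on $\psi$. Applying (A.1) and taking the infimum over $\psi$ gives

$$\delta(t+h)\le(1+Lh)\,\delta(t)+C\eta h+O(h^2).$$

Let $h\to0$ and then $\eta\to0$. We obtain

$$\limsup_{h\downarrow0}\frac{\delta(t+h)-\delta(t)}h\le L\,\delta(t)\qquad(0\le t<1).$$

The continuous function $e^{-Lt}\delta(t)$ therefore has nonpositive upper right derivative at every point of $[0,1)$, so it is nonincreasing. Hence $\delta(1)=0$. $\square$

### A.2. Reduction to smooth isotopies

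Let $H\in C^{r+1}(\mathbb R^{2d})$ have compact support, with $\kappa=\sup|D^2H|<1$ in the Euclidean operator norm, and put $X=J\nabla H$. By the contraction principle and the inverse function theorem, $\mathrm{id}\pm X$ are $C^r$ diffeomorphisms of $\mathbb R^{2d}$.

**Definition 4.** The *midpoint map* of such an $H$ is

$$\mathcal C[H]=(\mathrm{id}+X)\circ(\mathrm{id}-X)^{-1}.$$

Its inverse is $\mathcal C[-H]$, so the finite compositions of midpoint maps form a group $\Gamma$.

**Lemma 3.** *Midpoint maps are symplectic, and $\Gamma\subset\overline\Psi_{LA}$.*

*Proof.* The matrix $A=DX=JD^2H$ satisfies $A^TJ+JA=0$. Hence $(I+A)^TJ(I+A)=(I-A)^TJ(I-A)$, which says that the Jacobian $(I+A)(I-A)^{-1}$ of $\mathcal C[H]$ is symplectic.

If $H$ is smooth, Lemma 2 applied to $f_t=\mathcal C[tH]$ gives $\mathcal C[H]\in\overline\Psi_{LA}$.

In general, mollify $H$ to get smooth compactly supported $H_n\to H$ in $C^{r+1}$, with $|D^2H_n|\le\kappa$. Put $X_n=J\nabla H_n$, $v_n=(\mathrm{id}-X_n)^{-1}$ and $v=(\mathrm{id}-X)^{-1}$. Then $|v_n-v|\le(1-\kappa)^{-1}\sup|X_n-X|\to0$. The identity $Dv_n=(I-DX_n\circ v_n)^{-1}$ improves this, one derivative at a time, to convergence in $C^r$. Thus $\mathcal C[H_n]\to\mathcal C[H]$ in $C^r$, and $\mathcal C[H]\in\overline\Psi_{LA}$. $\square$

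Let $\lambda=x^TJ\,dx$. Call a $C^1$ map $f$ *exact* if $\oint_{f\circ\gamma}\lambda=\oint_\gamma\lambda$ for every closed piecewise $C^1$ curve $\gamma$ in its domain. Exactness passes to compositions, inverses and $C^1$ limits.

A symplectic map on a star-shaped open set is exact. Indeed, $\gamma$ bounds a cone in the domain, the map preserves $d\lambda(u,v)=2u^TJv$, and Stokes' theorem holds for $C^1$ chains.

**Lemma 4.** *Let $f_n$ be exact $C^r$ maps on an open set $\Omega$, with $f_n\to\mathrm{id}$ in $C^1$, and let $W\subset\Omega$ be compact. For all large $n$, the map $f_n$ coincides on $W$ with a midpoint map.*

*Proof.* Choose a finite union $O$ of open balls and $\rho>0$ such that $W\subset O$ and the closed $\rho$-neighborhood of $\overline O$ lies in $\Omega$. Put $u_n=(f_n-\mathrm{id})/2$.

For large $n$ and every $z\in O$, the map $\xi\mapsto u_n(z-\xi)$ is a contraction of the ball $|\xi|\le\rho$ into its interior. Its fixed point $X_n(z)$ satisfies

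$$f_n\big(z-X_n(z)\big)=z+X_n(z).\tag{A.2}$$

By the implicit function theorem, $X_n$ is $C^r$ and $DX_n=(I+Du_n)^{-1}Du_n$, with $Du_n$ evaluated at $z-X_n(z)$. So $X_n$ and $DX_n$ tend to zero uniformly on $O$.

Along any closed curve in $O$, exactness, (A.2) and integration by parts give

$$0=\oint(z+X_n)^TJ\,d(z+X_n)-\oint(z-X_n)^TJ\,d(z-X_n)=4\oint X_n^TJ\,dz.$$

Hence $X_n=J\nabla H_n$ for some $H_n\in C^{r+1}(O)$. Normalize $H_n$ to vanish at one chosen point of each component of $O$. Since $O$ is a finite union of balls, $H_n$ then tends to zero uniformly on $O$, together with its first two derivatives.

Take $\chi\in C_c^\infty(O)$ equal to $1$ on an open neighborhood $O'$ of $W$. For large $n$, the midpoint map $\mathcal C[\chi H_n]$ is defined. For $x\in W$, the point $z=(\mathrm{id}-J\nabla(\chi H_n))^{-1}(x)$ is within $\sup|\nabla(\chi H_n)|$ of $x$. So for large $n$ all these points lie in $O'$. Then $x=z-X_n(z)$, and (A.2) gives $\mathcal C[\chi H_n](x)=z+X_n(z)=f_n(x)$. $\square$

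**Lemma 5.** *Let $U$ be star-shaped and let $F\in\mathcal{SP}^r(U)$ be injective. On each compact $W\subset U$, the map $F$ coincides with an element of $\Gamma$.*

*Proof.* Let $U$ be star-shaped about $c$. Put $F_0(x)=F(c)+DF(c)(x-c)$ and

$$F_t(x)=F(c)+\frac{F(c+t(x-c))-F(c)}t\qquad(0<t\le1).$$

We have $F_t(c)=F(c)$ and $DF_t(x)=DF(c+t(x-c))$. So the $F_t$ are injective elements of $\mathcal{SP}^r(U)$ that depend continuously on $t$ in $C^1$. Since the symplectic matrices form a path connected group, we can continue this path over $[-1,0]$ by affine symplectic maps, with $F_{-1}=\mathrm{id}$. Every $F_t$ is exact and is a $C^r$ diffeomorphism onto an open set.

Write $s\sim t$ if $F_t=g\circ F_s$ on $W$ for some $g\in\Gamma$. This is an equivalence relation on $[-1,1]$. If $t_n\to s$, the exact maps $F_{t_n}\circ F_s^{-1}$ tend to the identity in $C^1$ on $F_s(U)$. Lemma 4, applied to the compact set $F_s(W)$, gives $s\sim t_n$ for large $n$. Every equivalence class is therefore open. The interval is connected, so $-1\sim1$. $\square$

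### A.3. The three theorems

**Proof of Theorem 2.** Let $W'\subset U$ be a compact neighborhood of $W$. In case 1, Lemma 5 shows that $F$ coincides on $W'$ with an element of $\Gamma$, and this element lies in $\overline\Psi_{LA}$ by Lemma 3. In case 2, $F$ coincides on $W'$ with a symplectic $C^r$ diffeomorphism of $\mathbb R^{2d}$, to which case 1 applies. $\square$

**Proof of Theorem 3.** By Lemma 1 with $m=d$, every shear (1) is a $C^r$ limit of gradient modules. Every LA-SympNet is a composition of such shears. Hence $\overline\Psi_{LA}\subset\overline\Psi_G$, and the claim follows from Theorem 2. $\square$

**Proof of Theorem 4.** Let $\psi_n$ be symplectic $C^r$ diffeomorphisms of $\mathbb R^{2d}$ with $\psi_n\to F$ in $C^1$ on $U$.

Suppose that $F$ takes a value $y$ at two different points. Since $F$ is a local diffeomorphism, it has two local inverses $G_1,G_2$ with disjoint images on a small closed ball $B$ centered at $y$. We have $\psi_n\circ G_i\to\mathrm{id}$ in $C^1(B)$. So for large $n$, the map $z\mapsto y+z-\psi_n(G_i(z))$ is a contraction of $B$ into itself. Its fixed point gives a preimage of $y$ under $\psi_n$ in $G_i(B)$, for both $i=1$ and $i=2$. This contradicts the injectivity of $\psi_n$, so $F$ is injective.

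The maps $\psi_n$ are exact, and hence so is $F$. Thus the maps $\psi_n\circ F^{-1}$ are exact and tend to the identity in $C^1$ on $F(U)$. Given a compact $W\subset U$, Lemma 4 provides $n$ and $H$ with $\psi_n\circ F^{-1}=\mathcal C[H]$ on $F(W)$. Then $F=\mathcal C[-H]\circ\psi_n$ on $W$, so $F$ is extendable. $\square$
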